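\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{Classical quantum compound wiretap channels with ten input letters
can need exponentially many bits of state information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many bits of channel state information the transmitter needs in
order to come within $\epsilon$ of the secrecy capacity with full state
information. For small $\epsilon$ we construct compound wiretap channels with
ten classical input letters that need more than $2^{\epsilon^{-1/4}/30}$ bits,
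although only the wiretapper's channel depends on the state. Both outputs are
quantum, and their dimensions grow as $\epsilon$ decreases. For classical
channels with a fixed input alphabet, $O(\log(1/\epsilon))$ bits suffice. We
also show that the exponent $1/4$ cannot be raised above $1/2$ for any fixed
input dimension, finite state sets and finite-dimensional outputs.
\end{abstract}

\section{Introduction}
In a compound wiretap channel, a state $t\in\theta$ selects a channel $W_t$ to
the legal receiver and a channel $V_t$ to the wiretapper. The state stays fixed
during the transmission, and a code has to be reliable and secret for each of
its values. With a single state this is the wiretap channel of \cite{Wyn,CK}.
The classical compound model was studied in \cite{LKPS,BBS}.

Cai, Cai and Deppe \cite{CCD} treated quantum outputs. They showed that with
channel state information (CSI) at the transmitter, the secrecy capacity
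$C_{CSI}$ equals that of the worst pair $(W_t,V_t)$. For infinite $\theta$ they
replace the state by a nearby element of a net in the diamond norm, so their
code uses only finitely many bits of CSI. When all dimensions are fixed, this
method comes within $\epsilon$ of $C_{CSI}$ with $O(\log(1/\epsilon))$ bits.
The constant, however, grows with the output dimensions.

For classical channels the dependence on the outputs can be removed. Codes for
the case without CSI \cite{BCCD,BJS} need only an input ensemble and two rates,
and by \cite{CK} an ensemble on one letter is optimal. Hence
$O(\log(1/\epsilon))$ bits suffice, with a constant that depends only on the
input alphabet (Remark \ref{rem:easy}). For quantum outputs, one letter is not
always optimal \cite{TBR}. This alone does not say how much the transmitter has
to know in order to choose a good ensemble. We know of no earlier lower bound on
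the amount of CSI that grows faster than $\log(1/\epsilon)$ for a fixed input
alphabet.

We show that the method of \cite{CCD} has no comparable improvement for quantum
outputs. Let $B(d,\epsilon)$ be the least number of bits of CSI with which one
comes within $\epsilon$ of $C_{CSI}$ for every compound wiretap channel with
input dimension $d$, finitely many states and finite-dimensional outputs. We
prove that for fixed $d\ge10$ and sufficiently small $\epsilon$,
\begin{equation}\label{eq:main}
\frac{1}{30}\,\epsilon^{-1/4}<\log_2B(d,\epsilon)
\le O\Big(\epsilon^{-1/2}\log\frac1\epsilon\Big).
\end{equation}
Our main result is the lower bound. It holds for all codes, not only for those
built from nets. In our examples the legal receiver's channel is known to
everyone. Nevertheless, with $2^{\epsilon^{-1/4}/30}$ bits about the
wiretapper's channel, only a vanishing fraction of $C_{CSI}$ can be achieved.

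Section \ref{sec:known} contains the definitions and the known results that we
need.

Section \ref{sec:lower} gives the channels with ten input letters and proves
the lower bound in (\ref{eq:main}). The code uses the clock construction of
Feynman and Kitaev \cite{KSV} and an interpolation method of Cook and Mertz
\cite{CM}. The converse uses the idea of revealing a few random inputs in order
to remove correlations \cite{Mon,RT}.

Section \ref{sec:upper} proves the upper bound in (\ref{eq:main}), which shows
how much room is left for better examples.

\section{Compound Wiretap Channels with Finitely Many Bits of CSI}
\label{sec:known}
All Hilbert spaces are finite-dimensional, and $\theta$ is finite. Information
and rates are measured in nats, and CSI in bits. We write $S$ for the von
Neumann entropy and $D(\cdot\|\cdot)$ for the relative entropy.

Let $W_t$ and $V_t$, $t\in\theta$, be quantum channels with input space
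$\mathbb C^d$. A classical quantum channel with $d$ input letters is regarded as
a quantum channel that first measures its input in a fixed basis. For two such
channels, $\|V-V'\|_\diamond=\max_x\|V(x)-V'(x)\|_1$.

An $n$-ensemble $\En=\{p(u),\omega_u\}$ is a finite ensemble of states on
$(\mathbb C^d)^{\otimes n}$. We put
\[
\chi(\En,V):=S\Big(\sum_up(u)V^{\otimes n}(\omega_u)\Big)
-\sum_up(u)S\big(V^{\otimes n}(\omega_u)\big).
\]

An $(n,J_n)$ code with $b$ bits of CSI consists of a labelling
$\varphi:\theta\to\{0,1\}^b$, input states $\omega_c(j)$ for $c\in\{0,1\}^b$
and $j\in\{1,\dots,J_n\}$, and a decoding measurement $\{M_j\}$. The labelling
may depend on $n$. Let $\En_c$ be the uniform ensemble of the states
$\omega_c(j)$. A rate $R$ is achievable if there are such codes with
$\liminf_n\frac1n\ln J_n\ge R$ and
\[
\lim_{n\to\infty}\min_{t\in\theta}\frac1{J_n}\sum_j
\tr\big[W_t^{\otimes n}(\omega_{\varphi(t)}(j))M_j\big]=1,
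\qquad
\lim_{n\to\infty}\max_{t\in\theta}\chi(\En_{\varphi(t)},V_t)=0.
\]
The supremum of the achievable rates is denoted by $C_b$. For $2^b\ge|\theta|$
it is $C_{CSI}$. By \cite[Theorem 2]{CCD}, which builds on \cite{CWY,Dev},
\begin{equation}\label{eq:csi}
C_{CSI}=\min_{t\in\theta}\ \sup_{n,\En}\frac1n
\big(\chi(\En,W_t)-\chi(\En,V_t)\big).
\end{equation}
For the case without CSI, the coding theorem of \cite{BCCD} gives, for every
$n$-ensemble $\En$,
\begin{equation}\label{eq:nocsi}
C_0\ge\frac1n\Big(\min_{t\in\theta}\chi(\En,W_t)
-\max_{t\in\theta}\chi(\En,V_t)\Big).
\end{equation}
We combine (\ref{eq:nocsi}) with the two-part code of \cite{CCD}.

\begin{Lemma}\label{lem:cells}
Suppose that $\theta$ is divided into at most $2^b$ cells, and that each cell
$\theta'$ has an $n$-ensemble $\En$, for some $n$, with
$\min_{t\in\theta'}\chi(\En,W_t)-\max_{t\in\theta'}\chi(\En,V_t)\ge nR$.
Then $C_b\ge R$.
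\end{Lemma}
\begin{IEEEproof}
We may assume $R>0$, so that no $W_t$ is constant. The uniform ensemble on
$d^2$ linearly independent states then has a positive Holevo quantity for every
$W_t$. Apply (\ref{eq:nocsi}) with a constant wiretapper and discard the bad
codewords. This shows that, in a block of length $N$, the name of the cell can
be sent in the first $\lceil\sqrt N\rceil$ uses with vanishing error. The other
uses carry the code that (\ref{eq:nocsi}) provides for this cell. The first
part is in a product state with the second and does not depend on the message,
so it adds no leakage.
\end{IEEEproof}

The first formula in the next lemma is due to Frenkel \cite{Fre}, and the trace
formula is \cite[Theorem 3.2]{BHT}. For the forms used here, see
\cite[Eqs. (3), (9), (14)--(17)]{LHC}.

\begin{Lemma}[see \cite{Fre,BHT,LHC}]\label{lem:int}
Let $\rho$ and $\Omega$ be states with $\rho\le\kappa\Omega$. Then
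\begin{equation}\label{eq:frenkel}
D(\rho\|\Omega)=\int_0^\kappa
\big[\tr(\rho-\gamma\Omega)_+-(1-\gamma)_+\big]\frac{d\gamma}\gamma.
\end{equation}
Moreover, there is a probability measure $\mu$ on $[0,\kappa]$ with mean $1$
such that $D(\rho\|\Omega)=\int r\ln r\,d\mu(r)$ and, for all integers $j\ge2$,
\begin{equation}\label{eq:moments}
\int r^j\,d\mu(r)=(j-1)\int_0^\infty
\tr\big[(\rho(\Omega+s)^{-1})^j\big]\,ds.
\end{equation}
\end{Lemma}

Let $\omega$ be a state on $U\otimes R\otimes\mathbb C^d$, where $U$ and $R$ are
quantum systems. Let $\rho_{URZ}$ arise by applying $V$ to the last factor, and
put $G_V(\omega):=I(U;Z|R)_\rho$. Data processing gives $0\le G_V\le2\ln d$. We
write $\|\cdot\|_\infty$ for the supremum norm over all $\omega$, with $U$ and
$R$ of any finite dimension. If $\tau$ is a state with $V(\id/d)\le c\tau$, then
\begin{equation}\label{eq:G}
G_V(\omega)=D(\rho_{URZ}\|\omega_{UR}\otimes\tau)
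-D(\rho_{RZ}\|\omega_R\otimes\tau).
\end{equation}
In both terms the first argument is at most $cd^2$ times the second, because
$\omega\le d\,\omega_{UR}\otimes\id$.

The next lemma uses the telescoping argument of \cite{LS}. Continuity bounds
that depend only on the input dimension are due to Shirokov \cite{Shi}. We
include a short proof of the version we need.

\begin{Lemma}\label{lem:cont}
For channels $V,V'$ with input space $\mathbb C^d$ and every $n$-ensemble $\En$,
\[
|\chi(\En,V)-\chi(\En,V')|\le n\|G_V-G_{V'}\|_\infty.
\]
If $V$ and $V'$ have the same output space, then
$\|G_V-G_{V'}\|_\infty\le4d\,\|V-V'\|_\diamond^{1/2}$.
\end{Lemma}
\begin{IEEEproof}
Replace $V$ by $V'$ in one position at a time. Each step changes the Holevo
quantity by $G_{V'}(\omega)-G_V(\omega)$, where $U$ is the index of the ensemble
and $R$ consists of the other $n-1$ outputs. This proves the first claim.

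For the second, let $\eta=\|V-V'\|_\diamond$, and use (\ref{eq:G}) with
$\tau=\frac12(V+V')(\id/d)$, so that $\kappa=2d^2$. The number
$\tr(\rho-\gamma\Omega)_+$ lies in $[1-\gamma,1]$, and it changes by at most
$\eta/2$ when $V$ is replaced by $V'$. The change is therefore at most
$\min\{\gamma,\eta/2\}\le\sqrt{\gamma\eta/2}$. By (\ref{eq:frenkel}), each term
of (\ref{eq:G}) changes by at most $\sqrt{2\kappa\eta}=2d\sqrt\eta$.
\end{IEEEproof}

\begin{Remark}\label{rem:easy}
In two cases few bits suffice. First, let all dimensions be fixed. Label $t$ by
the points nearest to $W_t$ and $V_t$ in diamond norm nets, as in \cite{CCD},
with mesh a small constant times $\epsilon^2$. Lemmas \ref{lem:cells} and
\ref{lem:cont} give $C_b\ge C_{CSI}-\epsilon$ with $b=O(\log(1/\epsilon))$.

Second, let all channels be classical, with $d$ input letters. By \cite{CK},
the supremum in (\ref{eq:csi}) equals $I(U;Y_t)-I(U;Z_t)$, where $Y_t$ and $Z_t$
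are the outputs for one input letter $X$, and $U$ may be taken to have at most
$d$ values. Changing the law of $(U,X)$ by $\delta$ in total variation changes
both terms by $O(\delta\log(d/\delta))$, whatever the output alphabets
\cite{Win}. Label $t$ by a rounding of this law and of the number $I(U;Y_t)$. By
Lemma \ref{lem:cells}, $O(d^2\log(d/\epsilon))$ bits suffice.
\end{Remark}

Both of our bounds use one Fourier series. Multiplying
$\ln(1-\cos\phi)=-\ln2-2\sum_{j\ge1}j^{-1}\cos j\phi$ by $1-\cos\phi$ gives the
uniformly convergent expansion
\begin{equation}\label{eq:fourier}
(1-\cos\phi)\ln(1-\cos\phi)=\sum_{j\ge0}a_j\cos j\phi,
\qquad a_j=\frac2{j^3-j}\quad(j\ge2),
\end{equation}
with $a_0=1-\ln2$ and $a_1=\ln2-\frac32$.

\section{Classical Quantum Compound Wiretap Channels with Ten Input Letters}
\label{sec:lower}
Let $k\ge8$ be an integer, $h:=\lfloor k^{1/3}\rfloor$ and $K:=2^h-1$. Let $H$
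be the space of $k$ qubits, indexed by $\mathbb Z_k$. We write a basis string as
$x=(z,y)$, where $z=(x_0,\dots,x_{h-1})$ and $y\in\{0,1\}^{k-h}$. A
\emph{table} is a function $s:\{0,1\}^{k-h}\to\{0,1\}$.

We use five Hermitian unitaries on $H$. The operators $\mathsf X$ and
$\mathsf Z$ are the Pauli operators on qubit $0$. The operators $\mathsf F$ and
$\mathsf F'$ permute the qubits by $i\mapsto-i$ and $i\mapsto-1-i$,
respectively. Thus $\mathsf F'\mathsf F$ moves qubit $i$ to position $i-1$. The
fifth operator depends on a nonzero $w\in\{0,1\}^h$ and a table $s$:
\[
\mathsf D_{w,s}\ket{z,y}:=(-1)^{\langle w,z\rangle+s(y)}\ket{z,y}.
\]
It has trace zero, since $w\ne0$. On the input alphabet
$A:=\{\mathsf X,\mathsf Z,\mathsf F,\mathsf F',\mathsf D\}\times\{+,-\}$, define
the classical quantum channel
\[
\Phi_{w,s}(g,\pm):=\frac{\id\pm g}{\tr(\id\pm g)},
\]
where $\mathsf D$ stands for $\mathsf D_{w,s}$.

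A state $t=(t_w)_{w\ne0}$ is a list of $K$ tables, and $\theta$ is the set of
all such lists. With $w\ne0$ and $s$ independent and uniformly distributed, let
\begin{equation}\label{eq:channels}
V_t:=\Ex_w\big[\kb ww\otimes\Phi_{w,t_w}\big],
\qquad
W:=\Ex_{w,s}\big[\kb{w,s}{w,s}\otimes\Phi_{w,s}\big].
\end{equation}
We call the classical registers in (\ref{eq:channels}) flags. The wiretapper's
tables are fixed by the state, while the legal receiver's table is drawn anew
in every use.

\begin{Theorem}\label{thm:lower}
For the compound wiretap channel $(W,V_t)_{t\in\theta}$ of (\ref{eq:channels})
and every $b\ge0$,
\begin{equation}\label{eq:thm1}
C_{CSI}\ge(22k)^{-4},
\qquad
C_b\le20\cdot2^{-h/2}+60\,(b\,2^{-k})^{1/4}.
\end{equation}
Consequently, $B(d,\epsilon)>2^{\epsilon^{-1/4}/30}$ for all $d\ge10$ and all
sufficiently small $\epsilon>0$.
\end{Theorem}

\begin{IEEEproof}
\textit{1) Input distributions that run a program}

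Consider $H$ together with $m$ further qubits, called work qubits. A
\emph{gate} is an expression $f(g,\sigma_1,\dots,\sigma_m)$. Here $g$ is one of
the five operators on $H$, $\sigma_i$ is the Pauli $X$ or the Pauli $Z$ of work
qubit $i$, and $f:\{\pm1\}^{m+1}\to\{\pm1\}$ is an arbitrary function. The
arguments commute, so a gate is a Hermitian unitary for every $(w,s)$. A
\emph{program} is a sequence of gates $\Gamma_1,\dots,\Gamma_L$. Its value
$U_{w,s}$ is the product $\Gamma_L\cdots\Gamma_1$, evaluated with
$\mathsf D=\mathsf D_{w,s}$.

The following lemma uses a cyclic form of the clock construction \cite{KSV}.
Normalized traces of circuits have been read from spectra of clock Hamiltonians
before, see \cite{Bra}. Here the Hamiltonian is itself the output state, and it
has to be produced by classical inputs.

\begin{Lemma}\label{lem:prog}
Consider a program of even length $L\ge4$ with $m$ work qubits, and let
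$n=1+m+L/2$. There is a distribution $\pi$ on $A^n$, which uses the letters
$(\mathsf D,\pm)$ only in the first position, with the following property. If
the first letter is sent through $\Phi_{w,s}$ and each other letter through any
$\Phi_{w',s'}$, then the output has entropy
\begin{equation}\label{eq:entropy}
c-2^{-k-m}\sum_{r\ge1}a_{rL}\operatorname{Re}\tr U_{w,s}^{\,r},
\end{equation}
where $c$ does not depend on the channels used.
\end{Lemma}

\textit{Proof of Lemma \ref{lem:prog}.}
In positions $2,\dots,n$ we use only the letters $(\mathsf X,\pm)$ and
$(\mathsf Z,\pm)$. Each of these outputs is a Pauli eigenstate on qubit $0$,
together with $k-1$ maximally mixed qubits. The latter add a constant to the
entropy, and we ignore them. The first output is $H$, the next $m$ outputs
supply the work qubits, and the last $L/2$ supply clock qubits.

Let $c_0,c_1,\dots,c_L=c_0$ be the clock strings obtained from $0\cdots0$ by
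flipping the bits from left to right, twice over. The strings
$c_0,\dots,c_{L-1}$ are distinct, and consecutive strings differ in one bit. Put
\[
E_j:=\big(\kb{c_{j-1}}{c_{j-1}}+\kb{c_j}{c_j}\big)\otimes\id
-\big(\kb{c_j}{c_{j-1}}+\kb{c_{j-1}}{c_j}\big)\otimes\Gamma_j.
\]
This is the tensor product of a basis projector on the unchanged clock bits with
$\id-X\otimes\Gamma_j$, where $X$ acts on the changed bit. So
$E_j=f_j(g_1,\dots,g_n)$ for a function $f_j:\{\pm1\}^n\to\{0,2\}$, where $g_i$
is one of our operators on the $i$-th output.

Let $N=2^{k+m}$. For each $j$ and each $e\in\{\pm1\}^n$, give the word
$((g_1,e_1),\dots,(g_n,e_n))$ the weight
\[
\frac{f_j(e)}{2LN}\,\tr\frac{\id+e_1g_1}2.
\]
These weights do not depend on $(w,s)$, because $\tr\mathsf D_{w,s}=0$. They sum
to one, because $\tr E_j=2N$. They define $\pi$, and the output of $\pi$ is
$\rho=(2LN)^{-1}\sum_jE_j$.

The operator $\Theta:=\sum_{j=1}^L\kb{c_j}{c_{j-1}}\otimes\Gamma_j$ is unitary
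on the $LN$-dimensional space in which the clock shows one of the $c_j$. The
state $\rho$ is supported on this space, where it equals
$(LN)^{-1}\big(\id-\frac12(\Theta+\Theta^*)\big)$. By (\ref{eq:fourier}),
\[
S(\rho)=\ln(LN)-\frac1{LN}\sum_{j\ge0}a_j\operatorname{Re}\tr\Theta^j.
\]
Now $\tr\Theta^j=0$ unless $L$ divides $j$. Also
$\tr\Theta^{rL}=L\tr U_{w,s}^{\,r}$, since $\Theta^L$ is block diagonal with $L$
blocks conjugate to $U_{w,s}$. This proves the lemma.

\medskip
\textit{2) Lower bound for the case with CSI}

Fix $t\in\theta$. We construct a program, depending on $t$ but not on $(w,s)$,
that compares $s$ with $t_w$. Let $Q$ be the least power of two with
$Q\ge h+2$. Then $Q\le2h+2\le3h$. There are two work registers. The first has
$k$ qubits and holds a string $x=(z,y)$. The second has $h\log_2Q$ qubits and
holds a vector $v\in\mathbb F_Q^h$, written in a basis of $\mathbb F_Q$ over
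$\mathbb F_2$. We need three subroutines.

\emph{(a) Applying $\mathsf D_{w,s}$ to the first work register.}
For $i=0,\dots,k-1$, apply a controlled NOT from qubit $0$ of $H$ to work qubit
$i$, a controlled NOT in the opposite direction, and then $\mathsf F$ and
$\mathsf F'$. A controlled NOT is a function of the control's $Z$ and the
target's $X$, so these are $4k$ gates. Their product maps $\ket{x'}_H\ket x$ to
$\ket x_H\ket{x\oplus x'}$. Now apply $\mathsf D$, followed by the same $4k$
gates in reverse order. These $8k+1$ gates together multiply a basis vector by
$(-1)^{\langle w,z\rangle+s(y)}$, where $(z,y)$ is the content of the first work
register.

\emph{(b) Adding $\lambda w$ to $v$, for a given $\lambda\in\mathbb F_Q$.}
For $0\le i<h$, the Pauli $X$ on qubit $i$ of $H$ is
$\mathsf X_i=(\mathsf F'\mathsf F)^{-i}\,\mathsf X\,(\mathsf F'\mathsf F)^i$, a
product of $4i+1$ gates. It satisfies
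$\mathsf X_i\mathsf D_{w,s}\mathsf X_i=(-1)^{w_i}\mathsf D_{w,s}$. Let $\Sigma$
be the product of Pauli $X$ operators that adds $\lambda$ to $v_i$. Then
\[
\Gamma:=\id\otimes\frac{\id+\Sigma}2+\mathsf D\otimes\frac{\id-\Sigma}2
\]
is a gate. The product $(\mathsf X_i\Gamma)^2$ equals $1$ where $\Sigma=1$, and
$(-1)^{w_i}$ where $\Sigma=-1$. It is therefore $\Sigma^{w_i}$. Doing this for
all $i$ adds $\lambda w$ to $v$ and takes $\sum_{i<h}(8i+4)=4h^2$ gates.

\emph{(c) Looking up $t_w$.}
The second register starts with an unknown content, so (b) does not give us a
copy of $w$. We use the interpolation method of \cite{CM}. For $x=(z,y)$, let
$p_x$ be the multilinear polynomial in $h$ variables over $\mathbb F_2$ with
$p_x(0)=0$ and
\[
p_x(w)=\langle w,z\rangle+t_w(y)\qquad\text{for all nonzero }w\in\{0,1\}^h.
\]
Its degree is at most $h\le Q-2$. The values of a univariate polynomial of
degree at most $Q-2$ sum to zero over $\mathbb F_Q$. As the characteristic is
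two, it follows that
\begin{equation}\label{eq:interp}
\sum_{\lambda\in\mathbb F_Q\setminus\{0\}}p_x(w+v/\lambda)=p_x(w)
\qquad\text{for all }v\in\mathbb F_Q^h.
\end{equation}
Fix an $\mathbb F_2$-linear map $\ell:\mathbb F_Q\to\mathbb F_2$ with
$\ell(1)=1$. List the nonzero field elements as $\lambda_1,\dots,\lambda_{Q-1}$,
and put $\lambda_0=\lambda_Q=0$. For $j=1,\dots,Q$, first add
$(\lambda_j-\lambda_{j-1})w$ to the second register by (b). Then, if $j<Q$,
apply the diagonal gate that multiplies $\ket x\ket{v'}$ by
$(-1)^{\ell(p_x(v'/\lambda_j))}$. If $j=Q$, apply the gate $-\id$ instead.

After round $j$ the second register holds $v+\lambda_jw$, so it is restored at
the end. By (\ref{eq:interp}), these $Q(4h^2+1)$ gates together multiply a basis
vector by $-(-1)^{\langle w,z\rangle+t_w(y)}$.

Our program consists of (a), (c) and one identity gate. Its value $U_{w,s}$ is
diagonal, with entries
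\begin{equation}\label{eq:value}
-(-1)^{s(y)+t_w(y)}.
\end{equation}
Its length $L=8k+2+Q(4h^2+1)$ is even. Since $h\ge2$ and $h^3\le k$, we have
$L\le8k+2+15h^3\le24k$ and $m\le k+2h^2\le2k$. The block length in Lemma
\ref{lem:prog} is therefore $n\le15k$.

Let $\pi$ be the distribution given by that lemma. Let $\bar\pi$ arise from
$\pi$ by exchanging $(\mathsf D,+)$ and $(\mathsf D,-)$. The ensemble $\En$
contains the mixed input $\pi$ with probability $\frac12$, and each single word
$x^n$ with probability $\frac12\bar\pi(x^n)$.

The flags are independent of the input, so each Holevo quantity is the mean of
its values for fixed flags. The output of a single word has an entropy that does
not depend on the flags or the tables. The same holds for the average input
$\frac12(\pi+\bar\pi)$. Indeed, $\mathsf D$ occurs only in the first position,
and the outputs of $(\mathsf D,+)$ and $(\mathsf D,-)$ average to the maximally
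mixed state. For fixed flags, the Holevo quantity is thus a constant minus one
half of (\ref{eq:entropy}).

For the wiretapper, $s=t_w$, and (\ref{eq:value}) gives $U_{w,s}=-\id$. For the
legal receiver, $U_{w,s}^2=\id$ and $\Ex_s\tr U_{w,s}=0$. The terms with even
$r$ cancel, and
\[
\chi(\En,W)-\chi(\En,V_t)=\frac12\sum_{r\text{ odd}}a_{rL}\ge L^{-3}.
\]
Since $t$ was arbitrary, (\ref{eq:csi}) gives
$C_{CSI}\ge(15\cdot24^3k^4)^{-1}\ge(22k)^{-4}$.

\medskip
\textit{3) A fixed ensemble and a random state}

We show that an ensemble chosen independently of $t$ gives the wiretapper, on
average over $t$, almost the same information as the legal receiver. The
difficulty is that $n$ may be much larger than $|\theta|$, so the wiretapper
sees each of the tables $t_w$ many times. We control the effect of these
repetitions by revealing some randomly chosen inputs, an idea taken from
\cite{Mon,RT}.

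\begin{Lemma}\label{lem:sample}
Let $t$ be uniformly distributed on $\theta$. For every $n$-ensemble $\En$,
\[
\big|\Ex_t\,\chi(\En,V_t)-\chi(\En,W)\big|
\le2\Big(\frac{3n}{\sqrt K}+\sqrt{Kn}\Big)\ln10.
\]
\end{Lemma}

\textit{Proof of Lemma \ref{lem:sample}.}
The inputs are classical, so a Holevo quantity can be written as
$I(X^n;Z^n)-I(X^n;Z^n|U)$, where $U$ is the index of the ensemble. It suffices
to prove half the stated bound for $I(X^n;Z^n)$, for an arbitrary law of $X^n$.
We regard the flags as a random assignment of channels to the $n$ positions,
independent of $X^n$. All entropies below are computed for a fixed assignment
and then averaged.

Number the nonzero vectors $w$ from $1$ to $K$, and let
$M=\lfloor\sqrt K\rfloor$. Put each position independently and uniformly into
one of $K+M$ boxes $\mathcal S_1,\dots,\mathcal S_K,\mathcal T_1,\dots,\mathcal T_M$.
For $0\le l\le K$ and $0\le j\le M$, assign channels as follows.
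\begin{itemize}
\item Positions in $\mathcal T_1,\dots,\mathcal T_j$ output their input, and
those in $\mathcal T_{j+1},\dots,\mathcal T_M$ output nothing.
\item For $w\le l$, each position in $\mathcal S_w$ uses $\Phi_{w,s}$ with its
own independent uniform table $s$.
\item For $w>l$, all positions in $\mathcal S_w$ use $\Phi_{w,t_w}$.
\end{itemize}
Let $I_{l,j}$ be the mean of $I(X^n;Z^n)$ for this assignment.

Whatever channels are used in the boxes $\mathcal T_i$, their outputs add
between $0$ and $\ln10$ per position to the information in the other outputs.
The expected number of these positions is $nM/(K+M)\le n/\sqrt K$. Hence, for
every $j$, $I_{0,j}$ is within $(n/\sqrt K)\ln10$ of the mean information for
$V_t$, and $I_{K,j}$ is equally close to the information for $W$.

Next we compare $I_{l-1,j}$ with $I_{l,j}$. Let $R$ consist of the outputs in
the boxes $\mathcal S_w$ with $w\ne l$. Let $R_j$ consist of $R$ and the inputs
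in $\mathcal T_1,\dots,\mathcal T_j$. The subscript $<i$ refers to the positions
of $\mathcal S_l$ that precede $i$. The outputs are in a product state given
$X^n$, so the chain rule gives
\[
I(X^n;Z^n)=I(X^n;R_j)+\sum_{i\in\mathcal S_l}I(X_i;Z_i|R_j)
-\sum_{i\in\mathcal S_l}I(Z_i;Z_{<i}|R_j).
\]
The first term and the first sum have the same means in the two assignments,
since each of their terms involves at most one table from $\mathcal S_l$. By
strong subadditivity and data processing, the last sum lies between $0$ and
\[
\Delta_j:=\sum_{i\in\mathcal S_l}I(X_i;X_{<i}|R_j)
=\sum_{i\in\mathcal S_l}S(X_i|R_j)-S(X_{\mathcal S_l}|R_j).
\]
Therefore $|I_{l,j}-I_{l-1,j}|\le\Ex\Delta_j$.

To bound $\sum_j\Ex\Delta_j$, condition on the boxes $\mathcal S_w$, $w\ne l$,
and on their channels. Write $\mathcal T_{M+1}:=\mathcal S_l$. The boxes
$\mathcal T_1,\dots,\mathcal T_{M+1}$ are exchangeable. So $\Delta_j$ has the
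same mean as the quantity $\Delta_j'$ obtained by putting $\mathcal T_{j+1}$ in
place of $\mathcal S_l$ in its definition.

Now condition also on the sizes of these boxes. The boxes then arise by cutting
a uniformly random ordering $i_1,i_2,\dots$ of the remaining positions at fixed
points $0=N_0\le N_1\le\dots\le N_{M+1}$. Put
\[
\eta_\nu:=\Ex\,S(X_{i_{\nu+1}}|RX_{i_1}\cdots X_{i_\nu})
\quad(0\le\nu<N_{M+1}),\qquad\eta_{N_{M+1}}:=0.
\]
The $X_i$ are classical, so $0\le\eta_\nu\le\ln10$. By symmetry and strong
subadditivity, $\eta_\nu$ is nonincreasing in $\nu$. The conditional mean of
$\Delta'_j$ is
\[
\sum_{\nu=N_j}^{N_{j+1}-1}(\eta_{N_j}-\eta_\nu)
\le|\mathcal T_{j+1}|\,(\eta_{N_j}-\eta_{N_{j+1}}).
\]
Summing over $j=0,\dots,M$ gives at most $\max_i|\mathcal T_i|\ln10$.

We now remove the conditioning. Each box has mean size at most $n/K$, and the
variances of the sizes sum to at most $n$. Hence
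$\Ex\max_i|\mathcal T_i|\le n/K+\sqrt n$. Summing over $l$ and averaging over
$j$, we obtain
\[
\frac1{M+1}\sum_{j=0}^M|I_{K,j}-I_{0,j}|
\le\frac K{M+1}\Big(\frac nK+\sqrt n\Big)\ln10
\le\Big(\frac n{\sqrt K}+\sqrt{Kn}\Big)\ln10.
\]
Adding the two errors of size $(n/\sqrt K)\ln10$ proves the lemma.

\medskip
\textit{4) Upper bound for the case with $b$ bits of CSI}

Consider a sequence of codes with $b$ bits of CSI that achieves a rate $R$. For
each $n$, choose a label $c$ whose cell $\theta'=\varphi^{-1}(c)$ has at least
$2^{-b}|\theta|$ elements, and let $\En=\En_c$. Fano's inequality, the Holevo
bound and the secrecy condition give
\begin{equation}\label{eq:fano}
\chi(\En,W)\ge nR-o(n),\qquad\max_{t\in\theta'}\chi(\En,V_t)=o(n).
\end{equation}

The set $\theta$ is a binary cube of dimension $T=K2^{k-h}\ge2^{k-1}$. Let $d_H$
be its Hamming distance. One table entry determines $2^h$ diagonal entries of
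$\mathsf D_{w,t_w}$, so
\[
\|V_t-V_{t'}\|_\diamond
=\frac1K\sum_{w\ne0}2^{-k}\|\mathsf D_{w,t_w}-\mathsf D_{w,t'_w}\|_1
=\frac{2d_H(t,t')}T.
\]
Marton's inequality \cite{Mar} states that a distribution on this cube with
relative entropy $\delta$ from the uniform distribution can be coupled to it
with mean Hamming distance at most $\sqrt{T\delta/2}$. So a uniform
$t\in\theta$ can be coupled to a uniform $t'\in\theta'$ with
\[
\Ex\|V_t-V_{t'}\|_\diamond\le2\sqrt{\frac{b\ln2}{2T}}\le2\sqrt{b\,2^{-k}}.
\]
Lemma \ref{lem:cont} with $d=10$, Jensen's inequality and (\ref{eq:fano}) now
give
\[
\Ex_t\,\chi(\En,V_t)\le40\sqrt2\,n\,(b\,2^{-k})^{1/4}+o(n).
\]
We insert this into Lemma \ref{lem:sample}, use (\ref{eq:fano}) and let
$n\to\infty$. The result is
\[
R\le\frac{6\ln10}{\sqrt K}+40\sqrt2\,(b\,2^{-k})^{1/4}.
\]
Since $K\ge2^{h-1}$, this proves (\ref{eq:thm1}).

Finally, for small $\epsilon$ take $k=\lfloor(3\epsilon)^{-1/4}/22\rfloor$. Then
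$C_{CSI}\ge3\epsilon$ and $k\ge\epsilon^{-1/4}/29$. For
$b\le2^{\epsilon^{-1/4}/30}$ we get
$C_b\le20\cdot2^{-h/2}+60\cdot2^{-k/120}$, which tends to zero faster than any
power of $\epsilon$. Thus $C_b<C_{CSI}-\epsilon$ for small $\epsilon$. For
$d>10$ we add copies of one input letter.
\end{IEEEproof}

\begin{Remark}
Part 4) uses the code only through (\ref{eq:fano}). The bound on $C_b$ therefore
remains true if the leakage is merely required to be $o(n)$, and if the decoder
is told the state $t$.
\end{Remark}

\section{Compound Quantum Wiretap Channels with Arbitrary Finite Output Dimensions}
\label{sec:upper}
We return to general quantum channels with input space $\mathbb C^d$. Instead of
a net for the channels themselves, we use a net for the functions $G_V$.

\begin{Theorem}\label{thm:upper}
Let $d\ge2$, $0<\epsilon\le1$ and $q=\lceil14d/\sqrt\epsilon\,\rceil$. Every
compound wiretap channel with input dimension $d$, finitely many states and
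finite-dimensional outputs satisfies $C_b\ge C_{CSI}-\epsilon$ for $b=q^{10q}$.
\end{Theorem}

\begin{IEEEproof}
\textit{1) Dividing the output into blocks}

Let $V$ be a channel with input space $\mathbb C^d$, and restrict its output
space to the support of $\sigma=V(\id/d)$. For $l\ge0$, let $P_l$ be the
spectral projector of $\sigma$ for the interval $(e^{-l-1},e^{-l}]$. Let
$\tau=\sum_l\tau_lP_l$ be the state with $\tau_l$ proportional to $e^{-l}$. Then
$\sigma\le3\tau$.

Put $\Lambda=q^8$. Divide the indices $l$ into groups of $\Lambda$ consecutive
integers, with one of the $\Lambda$ possible offsets. Let $\mathcal P$ be the
pinching by the sums of the $P_l$ over the groups. We claim that for some
offset,
\begin{equation}\label{eq:pinch}
\|V-\mathcal PV\|_\diamond\le10d^2/\sqrt\Lambda.
\end{equation}
A pinching estimate of this kind appears in \cite[Lemma 16]{WCDHW}. We give a
direct proof.

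Let $J$ be the normalized Choi state of $V$, and let
$\Omega=(\id/d)\otimes\tau$. Then $J\le3d^2\Omega$. The square root is operator
monotone, so $\sqrt J=\Omega^{1/4}Y\Omega^{1/4}$ with $0\le Y\le\sqrt3\,d\,\id$.
The numbers $x_{ll'}=\|P_l\sqrt JP_{l'}\|_2^2$ are symmetric in $l,l'$ and
satisfy
\[
\sum_{l,l'}x_{ll'}\,e^{(l'-l)/2}=\tr\Omega Y^2\le3d^2.
\]
Since $|y|\le e^{y/2}+e^{-y/2}$, it follows that
$\sum_{l,l'}x_{ll'}|l-l'|\le6d^2$.

A uniformly random offset separates $l$ from $l'$ with probability at most
$|l-l'|/\Lambda$. So $\|\sqrt J-\mathcal P\sqrt J\|_2^2\le6d^2/\Lambda$ for some
offset. The operator $(\mathcal P\sqrt J)^2$ is fixed by $\mathcal P$, and
$\|\mathcal P\sqrt J\|_2\le1$. Hence
\[
\|J-\mathcal PJ\|_1\le2\|J-(\mathcal P\sqrt J)^2\|_1
\le4\|\sqrt J-\mathcal P\sqrt J\|_2\le10d/\sqrt\Lambda.
\]
The diamond norm in (\ref{eq:pinch}) is at most $d$ times this, which proves the
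claim. With $V'=\mathcal PV$, Lemma \ref{lem:cont} gives
$\|G_V-G_{V'}\|_\infty\le13d^2/q^2$.

\medskip
\textit{2) Approximation in a fixed linear space}

We have $V'(\id/d)=\sigma\le3\tau$, so Lemma \ref{lem:int} applies with
$\kappa=3d^2$ to both terms of (\ref{eq:G}) for $V'$. Substitute
$r=\frac\kappa2(1-\cos\phi)$ in (\ref{eq:fourier}). Since
$\sum_{j>q}a_j=1/(q(q+1))$, there is a polynomial of degree at most $q$ that
approximates $r\ln r$ on $[0,\kappa]$ within $\kappa/(2q^2)$. Its constant and
linear parts cancel between the two terms of (\ref{eq:G}). It remains to examine
the moments (\ref{eq:moments}) for $2\le j\le q$.

Write a state on $R\otimes\mathbb C^d$ as $\omega=\sum_\xi\omega_\xi\otimes\xi$,
where $\xi$ runs over the $d^2$ matrix units. Then
\[
\rho_{RZ}=\sum_\xi\omega_\xi\otimes V'(\xi),\qquad
(\omega_R\otimes\tau+s)^{-1}=\sum_l(\tau_l\omega_R+s)^{-1}\otimes P_l.
\]
The integral on the right of (\ref{eq:moments}) is the sum, over
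$\xi_1,\dots,\xi_j$ and $l_1,\dots,l_j$, of
\[
\tr\Big[\prod_{\nu=1}^jV'(\xi_\nu)P_{l_\nu}\Big]\cdot
\int_0^\infty\tr\Big[\prod_{\nu=1}^j\omega_{\xi_\nu}
(\tau_{l_\nu}\omega_R+s)^{-1}\Big]ds.
\]
The first factor does not depend on $\omega$, and it vanishes unless all $l_\nu$
lie in one group. In that case $\tau_{l_\nu}=\beta e^{-i_\nu}$, with a common
$\beta>0$ and integers $0\le i_\nu<\Lambda$. After rescaling $s$, the second
factor is $\beta^{1-j}$ times
\begin{equation}\label{eq:basis}
\int_0^\infty\tr\Big[\prod_{\nu=1}^j\omega_{\xi_\nu}
(e^{-i_\nu}\omega_R+s)^{-1}\Big]ds.
\end{equation}
This integral converges, because $j\ge2$ and each $\omega_\xi$ is supported on
the support of $\omega_R$.

The $(d^2\Lambda)^j$ functions (\ref{eq:basis}) do not depend on $V$. For each
of them, take the difference between its values with the reference systems $UR$
and $R$. Let $\mathcal F$ be the real span of the real and imaginary parts of
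these differences, for $2\le j\le q$. Then
$\dim\mathcal F\le m:=4(d^2\Lambda)^q$, and $G_{V'}$ is within $3d^2/q^2$ of
$\mathcal F$. Together with part 1), every $G_V$ is within
$16d^2/q^2\le\epsilon/12$ of some $f_V\in\mathcal F$.

\medskip
\textit{3) Choosing the labels}

We have $\|f_V\|_\infty\le2\ln d+1\le2d$. The bounded functions in $\mathcal F$
form a normed space of dimension at most $m$. By the usual volume argument, its
ball of radius $2d$ is covered by at most $(1+48d/\epsilon)^m\le q^{2m}$ balls
of radius $\epsilon/12$. Assign to each channel $V$ a ball that contains $f_V$.
Two channels with the same ball have functions $G$ at distance at most
$\epsilon/3$. By Lemma \ref{lem:cont}, their Holevo quantities differ by at most
$n\epsilon/3$ for every $n$-ensemble.

Label $t$ by the balls assigned to $W_t$ and $V_t$. Since $d\le q/14$, this
takes at most $\lceil4m\log_2q\rceil\le q^{10q}$ bits. In each cell $\theta'$
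choose a state $t_0$. By (\ref{eq:csi}) there is an $n$-ensemble $\En$ with
$\chi(\En,W_{t_0})-\chi(\En,V_{t_0})\ge n(C_{CSI}-\epsilon/3)$. Then
\[
\min_{t\in\theta'}\chi(\En,W_t)-\max_{t\in\theta'}\chi(\En,V_t)
\ge n(C_{CSI}-\epsilon),
\]
and Lemma \ref{lem:cells} completes the proof.
\end{IEEEproof}

\begin{Remark}
Theorems \ref{thm:lower} and \ref{thm:upper} prove (\ref{eq:main}), but they do
not determine the exponent. The upper bound uses the tail of the series
(\ref{eq:fourier}), which has order $q^{-2}$. The lower bound uses one
coefficient, of order $k^{-3}$, and loses a further factor $k$ to the block
length.
\end{Remark}

\begin{Remark}
The legal receiver in Theorem \ref{thm:lower} has a quantum output. In the first
model of \cite{CCD}, the legal receiver is classical and only the wiretapper is
quantum. Theorem \ref{thm:upper} covers that model, but we do not know whether
it also needs exponentially many bits of CSI.
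\end{Remark}

\begin{thebibliography}{99}
\bibitem{Wyn} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.},
vol. 54, pp. 1355--1387, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24,
pp. 339--348, 1978.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound
wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{BBS} I. Bjelakovi\'c, H. Boche, and J. Sommerfeld, ``Secrecy results
for compound wiretap channels,'' arXiv:1106.2013.
\bibitem{CCD} M. Cai, N. Cai, and C. Deppe, ``Capacities of classical compound
quantum wiretap and classical quantum compound wiretap channels,''
arXiv:1202.0773.
\bibitem{BCCD} H. Boche, M. Cai, N. Cai, and C. Deppe, ``Secrecy capacities of
compound quantum wiretap channels and applications,'' \emph{Phys. Rev. A},
vol. 89, 052320, 2014, arXiv:1302.3412.
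\bibitem{BJS} H. Boche, G. Jan{\ss}en, and S. Saeedinaeeni, ``Universal
superposition codes: capacity regions of compound quantum broadcast channel with
confidential messages,'' arXiv:1911.07753.
\bibitem{TBR} A. Tikku, M. Berta, and J. M. Renes, ``Non-additivity in
classical-quantum wiretap channels,'' arXiv:2002.06580.
\bibitem{KSV} A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, \emph{Classical and
Quantum Computation}. American Mathematical Society, 2002.
\bibitem{CM} J. Cook and I. Mertz, ``Tree evaluation is in space
$O(\log n\cdot\log\log n)$,'' in \emph{Proc. STOC}, 2024.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse
observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, pp. 385--403, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global
cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, ``Quantum privacy and quantum
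wiretap channels,'' \emph{Probl. Inf. Transm.}, vol. 40, pp. 318--336, 2004.
\bibitem{Dev} I. Devetak, ``The private classical capacity and quantum capacity
of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 44--55,
2005.
\bibitem{Fre} P. E. Frenkel, ``Integral formula for quantum relative entropy
implies data processing inequality,'' \emph{Quantum}, vol. 7, 1102, 2023.
\bibitem{BHT} S. Beigi, C. Hirche, and M. Tomamichel, ``Some properties and
applications of the new quantum $f$-divergences,'' arXiv:2501.03799.
\bibitem{LHC} P.-C. Liu, C. Hirche, and H.-C. Cheng, ``Layer cake
representations for quantum divergences,'' arXiv:2507.07065.
\bibitem{LS} D. Leung and G. Smith, ``Continuity of quantum channel
capacities,'' arXiv:0810.4931.
\bibitem{Shi} M. E. Shirokov, ``Uniform continuity bounds for information
characteristics of quantum channels depending on input dimension and on input
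energy,'' arXiv:1610.08870.
\bibitem{Win} A. Winter, ``Tight uniform continuity bounds for quantum
entropies: conditional entropy, relative entropy distance and energy
constraints,'' \emph{Commun. Math. Phys.}, vol. 347, pp. 291--313, 2016.
\bibitem{Bra} F. G. S. L. Brand\~ao, ``Entanglement theory and the quantum
simulation of many-body physics,'' Ph.D. thesis, Imperial College London, 2008.
\bibitem{Mar} K. Marton, ``A simple proof of the blowing-up lemma,''
\emph{IEEE Trans. Inf. Theory}, vol. 32, pp. 445--446, 1986.
\bibitem{WCDHW} L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and
A. Winter, ``Incompressible quantum information,'' arXiv:2611.28361.
\end{thebibliography}

\end{document}
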